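\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\Op}{O_\prec}

\begin{document}
\title{\textbf{Exact Recovery by Randomly Started Variational EM in Node Popularity Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karki, Huang and Zhao fit the Two-Way Node Popularity Model by a variational EM algorithm that is restarted from uniformly random labels. Their consistency theorem concerns the global maximizer of the objective, which the algorithm was not known to find. We prove that the algorithm itself recovers every row and column label from such starts. The result holds in well-conditioned models with any fixed numbers of communities, with all parameters estimated at every iteration. Let $n$ be the network size and $d$ the order of the degrees, with $\log d\gg(\log n)^{2/3}$, and put $T=\lceil\log n/(2\log d)\rceil$. Apart from degrees at which $\log n/(2\log d)$ approaches an integer, the iterates stay uninformative for $T-1$ steps and then jump to a Gaussian rounding of a spectral embedding. This rounding is exactly correct with probability at least $e^{-CT}$, and the objective recognizes a correct run. Thus $e^{O(T)}$ restarts suffice, a bounded number when $d$ is a power of $n$. An explicit model needs $e^{\Omega(T)}$ restarts. At the exceptional degrees, $d^{o(1)}$ restarts suffice. The results also cover undirected networks.
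\end{abstract}

\section{Introduction}

Model-based community detection leads to likelihoods that cannot be maximized directly, and variational EM is one of the most common substitutes. For the stochastic block model (SBM), the global maximizer of the variational objective is well understood \citep{bickel2013}. The iteration is also well understood when it starts near the truth, where it attains the optimal error exponent \citep{zhang2020,liu2026}. In practice, however, it is often started from several random labelings, and the best run is kept. For this procedure the known result is discouraging. In a two-community SBM with estimated connection probabilities, \citet{sarkar2021} showed that a randomly started run collapses to the uninformative fixed point.

Node popularity models are much richer than the SBM. The popularity-adjusted block model (PABM) of \citet{sengupta2018} gives each node a separate propensity toward each community. The Two-Way Node Popularity Model (TNPM) of \citet{jing2026} does the same on both sides of a bipartite network. \citet{karki2025} proposed a variational EM algorithm for the TNPM with one spectral start and ten random starts. They proved that the global maximizer of the objective misclassifies a vanishing fraction of nodes. In their simulations the algorithm is often nearly perfect even when the spectral start is poor. Whether its output has any guarantee was left open.

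We prove that random starts alone lead this algorithm to exact recovery, and we determine the order of the logarithm of the number of starts required. No sample splitting, thresholding or truncation is added. The mechanism is as follows. Random labels have a correlation of order $n^{-1/2}$ with the signal. The estimated popularity parameters retain this correlation, and each iteration multiplies it by a factor of the order of the degree $d$. After $T=\lceil\log n/(2\log d)\rceil$ iterations it overwhelms the noise at all nodes simultaneously. The resulting labels are a random linear classification of a spectral embedding (Theorem~\ref{thm:round}). With probability at least $e^{-CT}$ this classification makes no mistake (Theorem~\ref{thm:main}), and the exponential dependence on $T$ cannot be avoided (Theorem~\ref{thm:lower}).

The main difficulty is that the iteration cannot be linearized around the uninformative point, because the noise in the scores is of order one from the first step on. We linearize instead around an auxiliary nonlinear trajectory that is driven by the noise matrix alone. Symmetry among the cluster names determines the means of this trajectory, and a bound on its discrete derivatives shows that it concentrates over the random start. We must also control an M-step that has no closed form.

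We close with related work. For two equal communities with known or suitably fixed parameters and $d\gg\sqrt n\log n$, \citet{sarkar2021} proved that a random start succeeds with constant probability. Their use of the Gaussian fluctuation of the start is the precursor of our case $T=1$. \citet{yin2020} study a pairwise variational family, also for two communities. Random starts for symmetric two-component Gaussian mixtures are analyzed by \citet{lu2016} and \citet{wu2021}, and failures of EM and Lloyd's algorithm by \citet{jin2016} and \citet{lederman2026}. Auxiliary and leave-one-out trajectories for randomly started iterations appear in \citet{chen2019} and \citet{wu2021}. Exact recovery in the PABM is known for specially designed spectral procedures \citep{koo2023,yuan2025}. To our knowledge, no earlier work proves recovery by variational EM from uninformative labels in a block model with estimated parameters and an arbitrary number of communities.

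\section{Model}

The $m$ rows and $n$ columns have deterministic labels $z^*\in[K]^m$ and $w^*\in[L]^n$, with communities $\mathcal A_k=\{i:z_i^*=k\}$ and $\mathcal B_l=\{j:w_j^*=l\}$. Given positive matrices $\theta^*\in\RR^{m\times L}$ and $\lambda^*\in\RR^{n\times K}$, set
\[
P_{ij}=\theta^*_{iw_j^*}\lambda^*_{jz_i^*}.
\]
In the \emph{bipartite case}, the entries of the adjacency matrix $A$ are independent Poisson or Bernoulli variables with means $P_{ij}$. In the \emph{undirected case}, which is the PABM, we have $z^*=w^*$ and $\theta^*=\lambda^*$. The matrix $A$ is then symmetric, with zero diagonal and such independent entries above the diagonal. All results hold in both cases, for the same algorithm.

We write $1^z$ for the $0$--$1$ membership matrix of a labeling $z$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator, Frobenius and maximum-entry norms. The softmax map $\sigma$ acts on each row of a matrix. Right multiplication by $\Pi=I-\one\one^\top/K$ centers each row, and we use the same letter in dimension $L$.

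\section{Variational Inference from Random Starts}

This section recalls Algorithm 1 of \citet{karki2025}.

\subsection{Variational EM algorithm}

Let $q\in\RR^{m\times K}$ and $r\in\RR^{n\times L}$ have probability vectors as rows, and let $\Phi=(\pi,\rho,\theta,\lambda)$, where $\pi$ and $\rho$ are the community proportions. Up to a constant, the variational objective is $J=F+\Ent(q)+\Ent(r)$. Here $\Ent$ is the sum of the row entropies, and
\[
F(q,r,\Phi)=\sum_{i,j,k,l}q_{ik}r_{jl}\{A_{ij}\log(\theta_{il}\lambda_{jk})-\theta_{il}\lambda_{jk}\}+\sum_{i,k}q_{ik}\log\pi_k+\sum_{j,l}r_{jl}\log\rho_l .
\]
The E-step maximizes $J$ over $q$ and then over $r$. This gives $q^{t+1}=\sigma(g^{t+1})$ and $r^{t+1}=\sigma(h^{t+1})$, with scores
\begin{equation}\label{eq:E}
\begin{aligned}
g^{t+1}_{ik}&=\log\pi^t_k+\sum_jA_{ij}\log\lambda^t_{jk}-\sum_{j,l}r^t_{jl}\theta^t_{il}\lambda^t_{jk},\\
h^{t+1}_{jl}&=\log\rho^t_l+\sum_iA_{ij}\log\theta^t_{il}-\sum_{i,k}q^{t+1}_{ik}\theta^t_{il}\lambda^t_{jk}.
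\end{aligned}
\end{equation}
The M-step takes $\Phi^{t+1}$ to maximize $F(q,r,\cdot)$ at $(q,r)=(q^{t+1},r^{t+1})$. Thus $\pi$ and $\rho$ are the column averages of $q$ and $r$, and
\begin{equation}\label{eq:M}
\theta_{il}\sum_{j,k}q_{ik}r_{jl}\lambda_{jk}=(Ar)_{il},\qquad
\lambda_{jk}\sum_{i,l}q_{ik}r_{jl}\theta_{il}=(A^\top q)_{jk}.
\end{equation}
Any solution is a maximizer, because $F$ is concave in $(\log\theta,\log\lambda)$. The equations ask for a diagonal scaling of the positive matrix $(q_{ik}r_{jl})_{(i,l),(j,k)}$ to given margins. If $A$ has no zero row or column, the solution exists, is unique up to $(\theta,\lambda)\mapsto(\kappa\theta,\lambda/\kappa)$, and is the limit of alternating updates \citep{sinkhorn1967}. The scalar $\kappa$ does not affect the labels. We take the M-step to be solved exactly.

\subsection{Initial values}

A \emph{random run} draws all entries of $z^0\in[K]^m$ and $w^0\in[L]^n$ independently and uniformly. It sets $q^0=1^{z^0}$ and $r^0=1^{w^0}$, takes $\pi^0$ and $\rho^0$ uniform, and uses the following solution of \eqref{eq:M}, in which $B=(q^0)^\top Ar^0$:
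\begin{equation}\label{eq:closed}
\theta^0_{il}=\frac{(Ar^0)_{il}}{\sqrt{B_{z_i^0l}}},\qquad\lambda^0_{jk}=\frac{(A^\top q^0)_{jk}}{\sqrt{B_{kw_j^0}}}.
\end{equation}
A start at which these numbers are not all positive is discarded and counted as a failure. We write $\PP_0$ and $\EE_0$ for probability and expectation over the starts, with $A$ fixed.

The full algorithm performs $N$ independent random runs and possibly further runs, such as a spectral one. It keeps the run with the largest final value of $J$ and gives each node its most probable label. Our results also hold if runs are compared by $F$.

\section{Exact Recovery and the Number of Restarts}

We use the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item The numbers $K,L\ge2$ are fixed, $m\asymp n$, and all communities have size of order $n$. All entries of $\theta^*$ and $\lambda^*$ are of order $\sqrt p$, where $p\le1$.
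\item The degree scale $d=np$ satisfies $\log d/(\log n)^{2/3}\to\infty$.
\item For all $k\ne k'$ there is an $l$ such that every set $\mathcal S$ of at most $L$ real numbers satisfies
\[
\sum_{j\in\mathcal B_l}\operatorname{dist}\{\log(\lambda^*_{jk}/\lambda^*_{jk'}),\mathcal S\}^2\gtrsim n.
\]
The same holds with the roles of rows and columns exchanged.
\item The $(KL)$-th singular value of $P$ is of order $d$.
\end{enumerate}

\begin{remark}
Under (A1), Condition (A3) follows from the separation condition (C3) of \citet{karki2025}. Condition (A4) is a quantitative form of the full-rank assumption common in work on the PABM. Both hold with probability tending to one if the rows of $\theta^*/\sqrt p$ and $\lambda^*/\sqrt p$ are drawn independently from fixed, community-specific densities with compact support in the open positive orthant. Assortativity is not needed.
\end{remark}

Put
\[
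T=\Big\lceil\frac{\log n}{2\log d}\Big\rceil,\qquad\tau_t=\frac{d^t}{\sqrt n},\qquad\omega=e^{T^2}\log n .
\]
Then $\tau_{T-1}<1\le\tau_T$, and (A2) gives $\omega=d^{o(1)}$. We call $d$ \emph{nonresonant} if $\log n/(2\log d)$ stays bounded away from the integers. For example, $d=n^\gamma$ is nonresonant unless $\gamma\in\{1/2,1/4,1/6,\dots\}$. Positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions, and not on $n$, $d$ or the iteration. All statements are for large $n$.

To describe a random run, let $\bar a=P\one$, $\bar b=P^\top\one$ and $P^\circ=P-\bar a\bar b^\top/(\one^\top P\one)$. Define
\[
\Gamma=P^\circ\diag(\bar b)^{-1}(P^\circ)^\top,\qquad\Gamma'=(P^\circ)^\top\diag(\bar a)^{-1}P^\circ .
\]
Factor $K\Gamma=pUU^\top$ and $L\Gamma'=pVV^\top$, where $U$ and $V$ have $R=\operatorname{rank}P^\circ\le KL$ columns. Their rows $u_i^\top$ and $v_j^\top$ are bounded under (A1), and they form spectral embeddings of the two node sets. The relevant features of the start are
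\[
Z=n^{-1/2}U^\top q^0\Pi\in\RR^{R\times K},\qquad Z'=n^{-1/2}V^\top r^0\Pi\in\RR^{R\times L}.
\]
These are independent normalized sums of bounded centered terms, so they are asymptotically Gaussian.

\begin{theorem}\label{thm:round}
Assume (A1) and (A2), and let $d$ be nonresonant. With probability tending to one, $A$ has the following property. There are weights $\chi_i^t\in[0,1]$, depending on $A$ and $P$ but not on the start, such that with
\[
M_t=\frac1n\sum_i\chi_i^tu_iu_i^\top,\qquad\cM_t=M_{t-1}\cdots M_1\quad(\cM_1=I),
\]
we have, with $\PP_0$-probability at least $1-n^{-2}$,
\begin{gather}
\max_{t<T}\max_{k,k'}\Big|\frac1{|\mathcal A_k|}\sum_{i\in\mathcal A_k}q^t_{ik'}-\frac1K\Big|\le d^{-c},\label{eq:nothing}\\
\big\|\tau_T^{-1}g^T\Pi-U\cM_TZ\big\|_\infty\le d^{-c}.\label{eq:round}
\end{gather}
The corresponding statements hold for $r^t$, $h^T$, $V$ and $Z'$.
\end{theorem}

Thus the soft labels are no better than guessing before step $T$. At step $T$, up to near ties, row $i$ is assigned to the cluster $k$ that maximizes $u_i^\top\cM_TZ_{\cdot k}$. This is the Gaussian rounding of \citet{goemans1995} and \citet{frieze1997}, applied to an embedding that the algorithm never computes.

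We next describe labelings at which a run stays. For a hard labeling $(z,w)$, put $\bar a_{il}=(P1^w)_{il}$, $\bar b_{jk}=(P^\top1^z)_{jk}$, $\bar B=(1^z)^\top P1^w$, and
\[
\ell_i(k)=\sum_jP_{ij}\log\frac{\bar b_{jk}}{\bar B_{kw_j}},\qquad\ell'_j(l)=\sum_iP_{ij}\log\frac{\bar a_{il}}{\bar B_{z_il}}.
\]

\begin{definition}
A deterministic labeling $(z,w)$ is \emph{stable} if its classes have size of order $n$, and $\ell_i(z_i)-\ell_i(k)\gtrsim d$ and $\ell_j'(w_j)-\ell_j'(l)\gtrsim d$ for all $i$, $j$, $k\ne z_i$ and $l\ne w_j$. A pair $(q,r)$ is \emph{locked} at $(z,w)$ if, after the clusters are renamed, all $q_{iz_i}$ and $r_{jw_j}$ are at least $1-n^{-10}$.
\end{definition}

\begin{proposition}\label{prop:trap}
Assume (A1) and (A2), and let $(\tilde z,\tilde w)$ be stable. With probability tending to one, every run that is locked at $(\tilde z,\tilde w)$ at some step $t\ge1$ is locked there at all later steps.
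\end{proposition}

\begin{proposition}\label{prop:select}
Under (A1)--(A3), the truth $(z^*,w^*)$ is stable. Moreover, with probability tending to one, if at least one run ends locked at the truth, then the output of the full algorithm equals $(z^*,w^*)$ up to the names of the clusters.
\end{proposition}

These results lead to the main theorem.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). There is a constant $C$ such that, with probability tending to one, $A$ satisfies
\[
\PP_0\{(q^t,r^t)\text{ is locked at }(z^*,w^*)\text{ for all }t\ge T+1\}\ \ge\ \mathfrak p:=
\begin{cases}e^{-CT}&\text{if $d$ is nonresonant},\\ \omega^{-C}&\text{in general}.\end{cases}
\]
If each of the $N$ random runs lasts at least $T+1$ iterations, the full algorithm recovers every row and column label with $\PP_0$-probability at least $1-e^{-N\mathfrak p}$.
\end{theorem}

For nonresonant $d=n^\gamma$, however small $\gamma>0$ is, the number of restarts needed for a given confidence level does not grow with $n$. At the resonant powers it is at most polylogarithmic, and it is $d^{o(1)}$ throughout (A2). In the undirected case, a successful output has identical row and column partitions, although the algorithm does not impose this.

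\begin{remark}
The proof does not use a local contraction argument, and there is an obstacle to one. At hard labels $(z,w)$ with parameters \eqref{eq:closed}, the score $g_{ik}$ is, up to a term free of $k$, the sample version of $\ell_i(k)$ minus
\[
\sum_l(A1^w)_{il}\,\psi\Big(\sqrt{B_{kl}/B_{z_il}}\Big),\qquad\psi(x)=x-1-\log x .
\]
This penalty for changing label can be of order $d$, so an E-step need not repair a wrong label. We show instead that all labels become correct in the same step.
\end{remark}

For two communities on each side, a sign condition determines where most runs end.

\begin{theorem}\label{thm:two}
Assume (A1) and (A2), with $K=L=2$ and $d$ nonresonant. Let $(\tilde z,\tilde w)$ be a stable labeling, coded by $\pm1$, such that $\tilde z_i\tilde z_{i'}\Gamma_{ii'}\gtrsim p$ and $\tilde w_j\tilde w_{j'}\Gamma'_{jj'}\gtrsim p$ for all indices. With probability tending to one,
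\[
\PP_0\{(q^t,r^t)\text{ is locked at }(\tilde z,\tilde w)\text{ for all }t\ge T\}\ge1-Ce^{-cT}.
\]
\end{theorem}

If the truth satisfies these assumptions and $T\to\infty$, one random start is enough. But a wrong labeling can also satisfy them, which gives a converse to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
There is a model with $K=L=2$ satisfying (A1), (A3) and (A4), in which $P/p$ does not depend on $p$, with the following property. For every nonresonant $d\le n/2$ satisfying (A2), with probability tending to one, the $\PP_0$-probability that each of $N$ random runs misclassifies a quarter of the nodes at every step $t\ge T$ is at least $1-CNe^{-cT}$.
\end{theorem}

At nonresonant degrees, as $T$ grows, the worst-case number of random restarts is therefore $\exp\{\Theta(\log n/\log d)\}$.

\section{Conclusion}

Randomly restarted variational EM recovers the communities of well-conditioned node popularity models exactly. Each run needs at most $T+1$ iterations, and at nonresonant degrees the logarithm of the worst-case number of runs is of order $T$. The results have three limitations. They do not reach polylogarithmic degrees, where our concentration bound for the auxiliary trajectory is too weak. Theorem~\ref{thm:main} does not cover rank-deficient models. Finally, its constant depends on $K$, $L$ and the conditioning of the model, so it does not certify a particular choice such as $N=10$.

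\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

We write $X\prec Y$ or $X=\Op(Y)$ if every entry of $X$ is at most $\omega^CY$ in absolute value. Thus $\log n\prec1$ and $C^{T^2}\prec1$, while $\omega^Cd^{-c}\to0$. The \emph{mirror image} of a statement exchanges the roles of rows and columns. Put
\[
W=A-P,\quad a=A\one,\quad b=A^\top\one,\quad S=\one^\top A\one,\quad\mu=a/S,\quad\nu=b/S .
\]

\section{Proof of Theorem \ref{thm:round}}

\subsection{Properties of the graph}

\begin{lemma}\label{lem:graph}
Fix a family of $O(n)$ deterministic vectors $f$ with bounded entries. With probability tending to one, $\|W\|\lesssim\sqrt d$, and all entries of $Wf$ or $W^\top f$ are $O(\sqrt{d\log n})$ for every $f$ in the family.
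\end{lemma}

\begin{proof}
The second claim follows from Bernstein's inequality and a union bound. For the first, we use \citet[Corollary 3.12 and Remark 3.13]{bvh2016}. Consider a symmetric matrix of size $O(n)$ with independent centered entries bounded by $s_*$, whose variances sum to at most $s^2$ in each row. Its norm is $O(s+s_*\sqrt{\log n})$ with probability tending to one. Truncating the entries of $A$ at $\log n$ leaves $A$ unchanged with probability tending to one, and changes its mean by $o(1)$ in norm. Apply the bound to the centered truncated matrix, or to its symmetric dilation. The zero diagonal of the undirected case contributes $O(1)$ to both claims.
\end{proof}

We work on this event. The family consists of the class indicators of the true labeling and of any fixed stable labeling under discussion, the columns of $n\bar H$ below and their mirror images, and the vectors named in the proof of Lemma~\ref{lem:local}. In particular, $a_i\asymp d$ and $b_j\asymp d$. Define
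\[
Q=\diag(b)^{-1}W^\top,\qquad H=\diag(b)^{-1}P^\top-\one\mu^\top,\qquad\bar H=\diag(\bar b)^{-1}(P^\circ)^\top .
\]
Then $\|Q\|\lesssim d^{-1/2}$, the absolute row sums of $Q$ are bounded, $\|H\|_\infty\lesssim1/n$, and $H-\bar H\prec d^{-1/2}/n$. Since $P\bar H=\Gamma$,
\begin{equation}\label{eq:AH}
AH-\Gamma=A(H-\bar H)+W\bar H\prec\sqrt d/n .
\end{equation}

\subsection{The noise trajectory}

Fix a function $\varphi:\RR\to\RR$ with bounded first and second derivatives that equals $\log(1+y)$ for $|y|\le1/2$. It acts entrywise on matrices. Starting from $\check q^0=q^0$, define
\begin{equation}\label{eq:ref}
\check y^t=KQ\check q^t\Pi,\qquad\check g^{t+1}=W\varphi(\check y^t)\Pi,\qquad\check q^{t+1}=\sigma(\check g^{t+1}).
\end{equation}
To define this for every $A$, replace any zero degree in $Q$ by one. The mirror image is denoted by $(\check x^t,\check h^t,\check r^t)$. Given $A$, the first trajectory depends only on $z^0$ and the second only on $w^0$. The operator norm bounds show that, for every start and every $t\ge1$,
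\begin{equation}\label{eq:soft}
\|\check g^t\|_F\le C\sqrt n .
\end{equation}

Renaming the clusters permutes the columns in \eqref{eq:ref} and preserves the law of $z^0$. Hence $\check q^t\Pi$, $\check y^t$, $\varphi(\check y^t)\Pi$ and $\check g^t$ all have $\EE_0$-mean zero. The Jacobian $\sigma'=\diag(\sigma)-\sigma\sigma^\top$ annihilates $\one$, so the same symmetry gives
\[
\EE_0\sigma'(\check g^t_i)=\chi_i^t\Pi,\qquad\chi_i^t:=\frac{\EE_0(1-\|\check q_i^t\|^2)}{K-1}\in[0,1].
\]
These are the weights in Theorem~\ref{thm:round}. Note that $\|M_t\|\le C$.

\begin{lemma}\label{lem:conc}
Let $t\le T+1$, and let $X$ be one of the arrays $\check q^t$, $\check g^t$, $(\sigma'(\check g_i^t))_i$, $\sqrt d\,\check y^t$ and $\sqrt d\,\varphi(\check y^t)$. For every array $Y$ that does not depend on $z^0$ and every $s>0$,
\[
\PP_0\{|\langle Y,X-\EE_0X\rangle|>s\,\omega^C\|Y\|_F\}\le2e^{-s^2/2}.
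\]
\end{lemma}

\begin{proof}
For an array $X=X(z^0)$, let $\partial_{ik}X$ be its change when $z_i^0$ is reset to $k$. Define
\[
\mathsf c(X)=\max_{z^0,i,k}\|\partial_{ik}X\|_F,\qquad
\mathsf b(X)^2=\max_{z^0}\sup_{\|Y\|_F=1}\sum_{i,k}\langle Y,\partial_{ik}X\rangle^2 .
\]
Both are bounded for $X=q^0$. A linear map multiplies each by at most its operator norm.

Suppose that $X$ has $K$ columns and that $f$ acts on its rows $X_e$, with bounded first and second derivatives. Then $\mathsf c(f(X))\le C\mathsf c(X)$. Expand $\langle Y,\partial_{ik}f(X)\rangle$ by Taylor's formula at $X$. The linear term is $\langle Y',\partial_{ik}X\rangle$, where $Y'$ does not depend on $(i,k)$ and $\|Y'\|_F\le C\|Y\|_F$. By Cauchy--Schwarz, the remainder is at most
\[
C\sum_e\|Y_e\|\,\|\partial_{ik}X_e\|^2\le C\mathsf c(X)\Big(\sum_e\|Y_e\|^2\|\partial_{ik}X_e\|^2\Big)^{1/2}.
\]
Testing against coordinate arrays gives $\sum_{i,k}\|\partial_{ik}X_e\|^2\le K\mathsf b(X)^2$ for each $e$. Squaring and summing over $(i,k)$ therefore yields
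\[
\mathsf b(f(X))\le C\{1+\mathsf c(X)\}\mathsf b(X).
\]
Apply these rules to \eqref{eq:ref}, using $\|W\|\|Q\|\le C$. We obtain $\mathsf c(\check q^t)\le C^{t+1}$ and $\mathsf b(\check q^{t+1})\le C^{t+1}\mathsf b(\check q^t)$. Thus $\mathsf b(X)\le C^{T^2}\prec1$ for each listed array.

Finally we use \citet[Theorem 6.7]{blm2013}. Let $\mathsf Z$ be a function of independent variables, and let $\mathsf Z_i$ be its infimum over the $i$-th variable. If $\sum_i(\mathsf Z-\mathsf Z_i)^2\le v$ everywhere, then $\PP(\mathsf Z-\EE\mathsf Z>s)\le e^{-s^2/(2v)}$. Take $\mathsf Z=\pm\langle Y,X\rangle$ and $v=\mathsf b(X)^2\|Y\|_F^2$.
\end{proof}

The weights $\chi_i^t$ depend on $A$, but only weakly on any one column.

\begin{lemma}\label{lem:loo}
With probability tending to one, $\sum_iW_{ij}\chi_i^tu_i\prec\sqrt d$ for all $j$ and $1\le t\le T+1$.
\end{lemma}

\begin{proof}
Replace column $j$ of $A$ by column $j$ of $P$, and do the same for row $j$ in the undirected case. Mark the resulting objects by $(j)$, and use the same start. The vector $\chi^{t,(j)}$ is bounded and independent of column $j$ of $A$. By Bernstein's inequality, with probability tending to one,
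\[
\sum_iW_{ij}\chi_i^{t,(j)}u_i=O(\sqrt{d\log n})\qquad\text{for all $j$ and $t\le T+1$}.
\]

Let $\epsilon_t=\|\check q^t-\check q^{t,(j)}\|_F$, so that $\epsilon_0=0$. For $j'\ne j$, row $j'$ of $Q-Q^{(j)}$ vanishes in the bipartite case and has absolute sum $O(|W_{jj'}|/d)$ in the undirected case. Hence $\check y^t-\check y^{t,(j)}$, with row $j$ removed, has Frobenius norm at most $C(\epsilon_t+1)/\sqrt d$. Next,
\[
\check g^{t+1}-\check g^{t+1,(j)}=W^{(j)}\{\varphi(\check y^t)-\varphi(\check y^{t,(j)})\}\Pi+W_{\cdot j}\,\varphi(\check y_j^t)\Pi ,
\]
except in row $j$ in the undirected case. That row contributes at most $\sqrt2$ to $\epsilon_{t+1}$. Column $j$ of $W^{(j)}$ is zero and $\|W^{(j)}\|\le\|W\|$, so
\[
\epsilon_{t+1}\le C\big(\epsilon_t+1+\sqrt d\,\|\check y_j^t\|\big).
\]
Lemma~\ref{lem:conc} gives $\sqrt d\,\EE_0\|\check y_j^t\|\prec1$. Therefore $\|\chi^t-\chi^{t,(j)}\|\le C\EE_0\epsilon_t\prec1$. The claim follows from Cauchy--Schwarz and $\|W_{\cdot j}\|\lesssim\sqrt d$.
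\end{proof}

From now on $A$ also satisfies Lemma~\ref{lem:loo} and its mirror image. By Lemma~\ref{lem:conc} and a union bound, there is a set $\mathcal G$ of starts, with $\PP_0(\mathcal G)\ge1-n^{-2}$, on which the following bounds and their mirror images hold for all $s,t\le T+1$:
\begin{gather}
\check y^t\prec d^{-1/2},\qquad\check g^t\prec1,\qquad P\varphi(\check y^t)\Pi\prec\sqrt{d/n},\qquad f^\top\check q^t\Pi\prec\|f\|,\label{eq:G1}\\
\frac1n\sum_iu_iu_i^\top\otimes\sigma'(\check g_i^t)-M_t\otimes\Pi\prec n^{-1/2},\qquad\sum_iQ_{ji}\,u_i\otimes\sigma'(\check g_i^t)\prec d^{-1/2},\label{eq:G2}\\
\sum_i\mu_i\check x^s_{il}\,\check q^t_i\prec(nd)^{-1/2},\qquad\sum_i\mu_i\check x^s_{il}\,u_i\otimes\sigma'(\check g_i^t)\prec(nd)^{-1/2}.\label{eq:G3}
\end{gather}
Here $t\ge1$ wherever $\check g^t$ occurs. The vector $f$ ranges over $\mu$, the true class indicators, the columns of $U$, and the rows of $H$ and $AH-\Gamma$. In the second part of \eqref{eq:G2}, Lemma~\ref{lem:loo} bounds the mean. For \eqref{eq:G3}, condition on $z^0$ and apply the mirror image of Lemma~\ref{lem:conc} to the centered array $\sqrt d\,\check x^s$.

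\subsection{One step of the algorithm}

Set $\delta_0=n^{-1/2}$ and, for $t\ge1$,
\[
\delta_t=n^{-1/2}+\|g^t\Pi-\check g^t\|_\infty+\|h^t\Pi-\check h^t\|_\infty .
\]

\begin{lemma}\label{lem:step}
There is a constant $C_1$ such that on $\mathcal G$, if $t\le T$ and $\delta_t\le\omega^{-C_1}$, then
\begin{equation}\label{eq:step}
g^{t+1}\Pi=\check g^{t+1}+K\Gamma q^t\Pi+KAQ(q^t-\check q^t)+\Op\{d\delta_t(d^{-1/2}+\delta_t)\}.
\end{equation}
The mirror image holds for $h^{t+1}$ with an additional error $\Op(\beta_t)$, where
\[
\beta_t=\sqrt d\,\max_{k,l}\Big|\sum_i\mu_i\check x_{il}^tq_{ik}^{t+1}\Big|\prec1 .
\]
\end{lemma}

\begin{proof}
Drop the index $t$ and put $\xi=d^{-1/2}+\delta$. We take $C_1$ large enough that every quantity below which is $\Op(\xi)$ tends to zero. Let $\bar q_k=\sum_i\mu_iq_{ik}$ and $\bar r_l=\sum_j\nu_jr_{jl}$, and define $x$, $y$ and $\gamma$ by
\[
1+x_{il}=\frac{(Ar)_{il}}{a_i\bar r_l},\qquad1+y_{jk}=\frac{(A^\top q)_{jk}}{b_j\bar q_k},\qquad1+\gamma_{kl}=\frac{(q^\top Ar)_{kl}}{S\bar q_k\bar r_l}.
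\]
Note that $\nu^\top y=0$.

\emph{Step 1: the sufficient statistics.} We have $q-\check q=O(\delta)$ and $r-\check r=O(\delta)$ entrywise. By \eqref{eq:G1}, both $K\bar q_k$ and $K\pi_k$ are $1+\Op(\delta)$. The identity $\diag(b)^{-1}A^\top-\one\mu^\top=Q+H$, whose left side annihilates $\one$, gives
\[
K\bar q_ky_{jk}=\check y_{jk}+D_{jk},\qquad D=KHq\Pi+KQ(q-\check q)\prec\delta .
\]
Thus $y=\check y+D+\Op(\delta\xi)\prec\xi$, and $\log(1+y)=\varphi(\check y)+D+\Op(\delta\xi)$. Multiply by $A$, whose row sums are $O(d)$. Both $P\varphi(\check y)\Pi$ and $(AH-\Gamma)q\Pi$ are $\Op(\sqrt d\,\delta)$, by \eqref{eq:AH} and \eqref{eq:G1}. Hence
\begin{equation}\label{eq:Alog}
A\log(1+y)\Pi=\check g^{t+1}+K\Gamma q\Pi+KAQ(q-\check q)+\Op(d\delta\xi).
\end{equation}
Likewise $x=\check x+\Op(\delta)\prec\xi$. The mirror image of \eqref{eq:G3} gives
\begin{equation}\label{eq:gamma}
\sum_j\nu_jr_{jl}\check y_{jk}\prec\delta,\qquad\gamma_{kl}=\bar r_l^{-1}\sum_j\nu_jr_{jl}y_{jk}\prec\delta .
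\end{equation}

\emph{Step 2: the M-step.} Write $\theta_{il}=\kappa a_iS^{-1/2}\tilde\theta_{il}$ and $\lambda_{jk}=\kappa^{-1}b_jS^{-1/2}\tilde\lambda_{jk}$, with $\kappa>0$ to be chosen. Put
\[
\Theta_{kl}=\bar q_k^{-1}\sum_i\mu_iq_{ik}\tilde\theta_{il},\qquad\Lambda_{kl}=\bar r_l^{-1}\sum_j\nu_jr_{jl}\tilde\lambda_{jk}.
\]
Equations \eqref{eq:M} become
\begin{equation}\label{eq:norm}
\tilde\theta_{il}=\frac{1+x_{il}}{\sum_kq_{ik}\Lambda_{kl}},\qquad\tilde\lambda_{jk}=\frac{1+y_{jk}}{\sum_lr_{jl}\Theta_{kl}}.
\end{equation}
We claim that, for a suitable $\kappa$, all $\Theta_{kl}$ and $\Lambda_{kl}$ are $1+\Op(\delta)$. If $t=0$, then \eqref{eq:closed} gives $\Lambda_{kl}=\kappa\{(1+\gamma_{kl})\bar q_k/\bar r_l\}^{1/2}$ and $\Theta_{kl}=(1+\gamma_{kl})/\Lambda_{kl}$. So $\kappa=\sqrt{K/L}$ works.

If $t\ge1$, choose $\kappa$ so that $\max\Lambda_{kl}=1$. By \eqref{eq:norm}, $\Theta_{kl}/(1+\gamma_{kl})$ is the average of $1/\sum_{k'}q_{ik'}\Lambda_{k'l}$ under the probability weights proportional to $\mu_iq_{ik}(1+x_{il})$. Let $e^{kl}_{k'}$ be the average of $q_{ik'}$ under these weights. Jensen's inequality gives
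\[
\Theta_{kl}^{-1}\le(1+\gamma_{kl})^{-1}\sum_{k'}e^{kl}_{k'}\Lambda_{k'l}.
\]
Similarly, let $f^{kl}_{l'}$ be the average of $r_{jl'}$ under the weights proportional to $\nu_jr_{jl}(1+y_{jk})$. Since $1/\sum_{l'}r_{jl'}\Theta_{kl'}\le\sum_{l'}r_{jl'}\Theta_{kl'}^{-1}$,
\[
\Lambda_{kl}\le(1+\gamma_{kl})\sum_{l'}f^{kl}_{l'}\Theta_{kl'}^{-1}.
\]
By \eqref{eq:soft}, at least half of the rows of $q$ have all entries bounded below by a constant, and the same is true of $r$. Hence the probability vectors $e^{kl}$ and $f^{kl}$ have entries bounded below. Combining the two inequalities at a maximal entry of $\Lambda$ yields
\[
1\le\frac{1+\|\gamma\|_\infty}{1-\|\gamma\|_\infty}\{1-c(1-\min\Lambda_{kl})\}.
\]
Thus $1-\min\Lambda_{kl}\lesssim\|\gamma\|_\infty\prec\delta$. The claim for $\Theta$ follows from its representation as an average.

\emph{Step 3: the E-step.} Put $\varepsilon_{jk}=\sum_lr_{jl}(\Theta_{kl}-1)\prec\delta$. By \eqref{eq:norm},
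\[
\log\tilde\lambda=\log(1+y)-\varepsilon+\Op(\delta^2),\qquad\tilde\lambda=1+y-\varepsilon+\Op(\delta\xi),\qquad\tilde\theta-1\prec\xi .
\]
To treat both halves of \eqref{eq:E} together, allow an arbitrary assignment matrix $r'$ in place of $r^t$ in the last sum of its first line. Substitute $\tilde\theta\tilde\lambda=\tilde\lambda+(\tilde\theta-1)+(\tilde\theta-1)(\tilde\lambda-1)$. Up to terms free of $k$, the score $g^{t+1}_{ik}$ equals
\[
\sum_jA_{ij}\log(1+y_{jk})-\sum_j(A_{ij}-a_i\nu_j)\varepsilon_{jk}-a_i\sum_l(\tilde\theta_{il}-1)\sum_j\nu_jr'_{jl}(\tilde\lambda_{jk}-1)+\Op(d\delta\xi).
\]
The second sum is $a_i\sum_l\bar r_lx_{il}(\Theta_{kl}-1)\prec d\delta\xi$. Since $\tilde\lambda-1=\check y+\Op(\delta)$, the third term is
\[
\Op\Big(d\delta\xi+d\xi\max_{k,l}\Big|\sum_j\nu_jr'_{jl}\check y_{jk}\Big|\Big).
\]
For the row update $r'=r$, and \eqref{eq:Alog} and \eqref{eq:gamma} prove \eqref{eq:step}. For the column update, the mirror image of $r'$ is $q^{t+1}$. The extra term is then $\sqrt d\,\xi\beta_t\prec\beta_t+d\delta\xi$, where $\beta_t\prec1$ follows from $\check x\prec d^{-1/2}$.
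\end{proof}

\subsection{Iterating the expansion}

Define $G_t=\tau_t\cM_tZ$ and its mirror image $G'_t$. Then $G_t\Pi=G_t$ and $G_{t+1}=dM_tG_t$. Let
\[
\alpha_t=\tau_t\max\{\|Z\|_F,\|Z'\|_F,d^{-1/4}\}.
\]
The next lemma does not require nonresonance.

\begin{lemma}\label{lem:iterate}
There is a constant $C_0$ such that on $\mathcal G$, if $1\le t\le T+1$ and $\alpha_{t-1}\le\omega^{-C_0}$, then $\delta_s\prec\alpha_s$ for $1\le s<t$, and
\[
\|g^t\Pi-UG_t\|_\infty+\|h^t\Pi-VG_t'\|_\infty\prec1+\alpha_t(d^{-1/4}+\alpha_{t-1}).
\]
\end{lemma}

\begin{proof}
The exponents hidden in $\prec$ below do not depend on $C_0$, which is chosen last. Put $\eta=d^{-1/4}+\alpha_{t-1}$, and note that $\eta\alpha_1\ge\sqrt{d/n}$. Let $E_0=E_0'=0$ and
\[
E_s=\|g^s\Pi-\check g^s-UG_s\|_\infty,\qquad E'_s=\|h^s\Pi-\check h^s-VG'_s\|_\infty .
\]
Let $t'\le t$ be the largest integer such that $E_s+E'_s\le\alpha_s$ for all $1\le s<t'$. Since $\|G_s\|+\|G_s'\|\le C^s\alpha_s$, we have $\delta_s\prec\alpha_s\le\omega^{-C_0}$ for these $s$. For large $C_0$, Lemma~\ref{lem:step} therefore applies at every $0\le s<t'$.

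At $s=0$ we have $q^0=\check q^0$ and $K\Gamma q^0\Pi=UG_1$. Hence $E_1\prec\sqrt{d/n}\le\eta\alpha_1$. For $1\le s<t'$, Taylor's formula gives
\begin{equation}\label{eq:lin}
q_i^s-\check q_i^s=u_i^\top G_s\,\sigma'(\check g_i^s)+O(E_s)+\Op(\alpha_s^2).
\end{equation}
The absolute row sums of $\Gamma$ and $AQ$ are $O(d)$. Using $K\Gamma=pUU^\top$, \eqref{eq:G1} and \eqref{eq:G2}, we find
\begin{align*}
K\Gamma(q^s-\check q^s)&=UG_{s+1}+O(dE_s)+\Op\{d\alpha_s(n^{-1/2}+\alpha_s)\},\\
KAQ(q^s-\check q^s)&=O(dE_s)+\Op\{d\alpha_s(d^{-1/2}+\alpha_s)\},\\
K\Gamma\check q^s\Pi&\prec\tau_1\le d^{-3/4}\alpha_{s+1}.
\end{align*}
Substituting these bounds and their mirror images in Lemma~\ref{lem:step} gives, for $0\le s<t'$,
\begin{equation}\label{eq:rec}
E_{s+1}\le CdE_s+\Op(\eta\alpha_{s+1}),\qquad E'_{s+1}\le CdE'_s+\Op(\eta\alpha_{s+1}+\beta_s).
\end{equation}
The factor multiplying the previous error is $Cd$, with no power of $\omega$. Since $\alpha_{s+1}=d\alpha_s$ and $TC^T\prec1$, the first recursion yields $E_s\prec\eta\alpha_s$ for all $s\le t'$.

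Suppose that $s<t'$ and $s+1<t$. The bound just proved shows that \eqref{eq:lin} holds at $s+1$, with total error $\Op(\eta\alpha_{s+1})$. By \eqref{eq:G3} and $\check x^s\prec d^{-1/2}$,
\[
\beta_s\prec n^{-1/2}+n^{-1/2}\alpha_{s+1}+\eta\alpha_{s+1}\prec\eta\alpha_{s+1}.
\]
The second recursion now yields $E'_s\prec\eta\alpha_s$ for $s\le\min(t',t-1)$. If $t'<t$, it follows for large $C_0$ that $E_{t'}+E'_{t'}\le\alpha_{t'}$, contrary to the choice of $t'$. So $t'=t$. One more use of \eqref{eq:rec}, with $\beta_{t-1}\prec1$, gives $E_t+E'_t\prec1+\eta\alpha_t$. Finally, $\check g^t\prec1$ and $\check h^t\prec1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
On $\mathcal G$ we have $Z\prec1$ and $Z'\prec1$, so $\alpha_t\prec\tau_t$. Nonresonance gives $\tau_{T-1}\le d^{-c}$ and $\tau_T\ge d^c$. Lemma~\ref{lem:iterate} with $t=T$ proves \eqref{eq:round}. It also gives $q^s-\check q^s\prec d^{-c}$ for $s<T$. Together with \eqref{eq:G1} for the class indicators, this proves \eqref{eq:nothing}.
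\end{proof}

\section{Proofs of the remaining results in Section 4}

For a hard labeling let $\cL(z,w)=\sup_\Phi F(1^z,1^w,\Phi)$. Put $a_{il}=(A1^w)_{il}$, $b_{jk}=(A^\top1^z)_{jk}$ and $B=(1^z)^\top A1^w$, and let $m_k$ and $n_l$ be the class sizes. The fitted means in block $(k,l)$ are $a_{il}b_{jk}/B_{kl}$. With $\phi(x)=x\log x$ and $\phi(0)=0$,
\begin{equation}\label{eq:profile}
\cL(z,w)=\sum_{i,l}\phi(a_{il})+\sum_{j,k}\phi(b_{jk})-\sum_{k,l}\phi(B_{kl})-S+m\sum_k\phi\Big(\frac{m_k}m\Big)+n\sum_l\phi\Big(\frac{n_l}n\Big).
\end{equation}
Let $\EE_{q,r}$ denote expectation when the labels are drawn independently from the rows of $q$ and $r$. For every $\Phi$,
\begin{equation}\label{eq:multi}
F(q,r,\Phi)=\EE_{q,r}F(1^z,1^w,\Phi)\le\EE_{q,r}\cL(z,w).
\end{equation}

\begin{lemma}\label{lem:local}
Let $(\tilde z,\tilde w)$ be stable. There is a constant $\epsilon>0$ such that, on the event of Lemma~\ref{lem:graph}, every $(z,w)$ that differs from $(\tilde z,\tilde w)$ in $\mathsf h\le\epsilon n$ positions satisfies $\cL(z,w)\le\cL(\tilde z,\tilde w)-cd\,\mathsf h$.
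\end{lemma}

\begin{proof}
Mark the counts at $(\tilde z,\tilde w)$ by tildes. They satisfy $\tilde a_{il}\asymp\tilde b_{jk}\asymp d$ and $\tilde B_{kl}\asymp nd$. Each equals its population version up to a relative error $O(\sqrt{\log n/d})$. Let $\Delta=1^z-1^{\tilde z}$ and $\Delta'=1^w-1^{\tilde w}$. The bound on $\|W\|$ gives
\[
\|A^\top\Delta\|_F^2+\|A\Delta'\|_F^2\lesssim d\mathsf h+d^2\mathsf h^2/n,\qquad\|\Delta^\top A\Delta'\|_\infty\lesssim\sqrt d\,\mathsf h+d\mathsf h^2/n .
\]
For $x\ge0$ and $x_0>0$,
\[
0\le\phi(x)-\phi(x_0)-\phi'(x_0)(x-x_0)\le(x-x_0)^2/x_0 .
\]
Apply this to each term of \eqref{eq:profile}, using $B-\tilde B=\Delta^\top A1^{\tilde w}+(1^{\tilde z})^\top A\Delta'+\Delta^\top A\Delta'$. The entries of the last matrix sum to zero, so their coefficients $\phi'(\tilde B_{kl})$ may be replaced by the bounded numbers $\log\{\tilde B_{kl}/(nd)\}$. The class-size terms increase by $O(\mathsf h)$. We obtain
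\[
\cL(z,w)-\cL(\tilde z,\tilde w)\le\sum_{i,k}\Delta_{ik}\sum_jA_{ij}\log\frac{n\tilde b_{jk}}{\tilde B_{k\tilde w_j}}+\sum_{j,l}\Delta'_{jl}\sum_iA_{ij}\log\frac{n\tilde a_{il}}{\tilde B_{\tilde z_il}}+C\mathsf h\Big(\sqrt d+\frac{d\mathsf h}n\Big).
\]
The factors $n$ have no effect, because the rows of $\Delta$ and $\Delta'$ sum to zero. Replace the logarithms by their population versions. These form bounded deterministic vectors, which we include in the family of Lemma~\ref{lem:graph}. Then replace $A$ by $P$. The two replacements cost $O(\mathsf h\sqrt{d\log n})$. By stability, each changed label now contributes at most $-cd$. The claim follows for small $\epsilon$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:trap}}

\begin{proof}
Let $(q,r,\Phi)$ be the state at a locked step $t\ge1$, and put $\tilde\cL=\cL(\tilde z,\tilde w)$. Let $\tilde\Phi$ be the maximizer at $(\tilde z,\tilde w)$ given by formula \eqref{eq:closed} and the class proportions. Its popularity parameters are of order $\sqrt p$. Hence $|F(1^z,1^w,\tilde\Phi)|\le n^3$ for all hard labelings, and also $|\cL|\le n^3$. A draw from $(q,r)$ differs from $(\tilde z,\tilde w)$ with probability $O(n^{-9})$. Since $\Phi$ is a maximizer,
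\begin{equation}\label{eq:lockedF}
F(q,r,\Phi)\ge F(q,r,\tilde\Phi)\ge\tilde\cL-o(1).
\end{equation}
Fix $i$ and $k\ne\tilde z_i$, and let $q'$ be $q$ with row $i$ replaced by the point mass at $k$. By \eqref{eq:multi} and Lemma~\ref{lem:local} with $\mathsf h=1$, we have $F(q',r,\Phi)\le\tilde\cL-cd+o(1)$. As $F$ is affine in row $i$,
\[
g^{t+1}_{ik}-\max_{k'}g^{t+1}_{ik'}\le g^{t+1}_{ik}-\sum_{k'}q_{ik'}g^{t+1}_{ik'}=F(q',r,\Phi)-F(q,r,\Phi)\le-cd/2 .
\]
Thus $q^{t+1}_{ik}\le e^{-cd/2}$ for every $k\ne\tilde z_i$. The row update does not decrease $J$, and the entropies of $q$ and $q^{t+1}$ are $o(1)$. So $F(q^{t+1},r,\Phi)\ge\tilde\cL-o(1)$, and the same argument applies to the column update. Hence step $t+1$ is locked.
\end{proof}

\subsection{Proof of Proposition \ref{prop:select}}

\begin{proof}
We use the fact that $x\log(x/y)-x+y\asymp x\log^2(x/y)$ when $x\asymp y$. Let $\psi^{kl}$ be the probability vector on $\mathcal B_l$ proportional to $(\lambda^*_{jk})_{j\in\mathcal B_l}$. At the true labeling,
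\[
\ell_i(z_i^*)-\ell_i(k)=\sum_l\bar a_{il}\KL(\psi^{z_i^*l}\,\|\,\psi^{kl})\gtrsim p\sum_l\sum_{j\in\mathcal B_l}\log^2\frac{\psi_j^{z_i^*l}}{\psi_j^{kl}}\gtrsim d
\]
for $k\ne z_i^*$, by (A3) with a one-point set. With its mirror image, this proves stability.

Let $\mathsf h(z,w)$ be the number of wrong labels, minimized over the names of the clusters, and put $\cL^*=\cL(z^*,w^*)$. We claim that
\begin{equation}\label{eq:margin}
\cL(z,w)\le\cL^*-cd\,\mathsf h(z,w)\qquad\text{for all }(z,w).
\end{equation}
As in \citet{bickel2009}, we treat near and distant labelings separately. Lemma~\ref{lem:local} covers $\mathsf h\le\epsilon n$.

For the other labelings, let $\bar\cL$ consist of the first three sums in \eqref{eq:profile}, computed from $P$. Uniformly over labelings, $\|W1^w\|_F^2+\|W^\top1^z\|_F^2\lesssim nd$ and $\|B-\bar B\|_\infty\lesssim n\sqrt d$. Rescale the node counts by $d$ and the block counts by $nd$, which changes the sums only by terms free of the labels. Since $\phi$ is $1/2$-H\"older on bounded intervals, we obtain, uniformly,
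\[
\cL^*-\cL(z,w)=\bar\cL(z^*,w^*)-\bar\cL(z,w)+o(nd).
\]
The population fit $\hat P_{ij}=\bar a_{iw_j}\bar b_{jz_i}/\bar B_{z_iw_j}$ is of order $p$, has the same total as $P$, and equals $P$ at the truth. With $e_{ij}=\log(P_{ij}/\hat P_{ij})$,
\[
\bar\cL(z^*,w^*)-\bar\cL(z,w)=\sum_{i,j}(P_{ij}e_{ij}-P_{ij}+\hat P_{ij})\gtrsim p\sum_{i,j}e_{ij}^2 .
\]
Suppose that $z_i=z_{i'}$ but $z_i^*\ne z_{i'}^*$. The ratio $\hat P_{ij}/\hat P_{i'j}$ takes at most $L$ values as $j$ varies, so (A3) gives $\sum_j(e_{ij}-e_{i'j})^2\ge c_1n$ for a constant $c_1>0$. Call row $i$ bad if $\sum_je_{ij}^2\ge c_1n/4$, and good otherwise. Good rows from different true communities then lie in different classes of $z$.

If each true community has a good row, the good rows of the $K$ communities occupy $K$ disjoint nonempty sets of classes. Each set is then a single class, so after renaming only bad rows are misclassified. Otherwise the number of bad rows is of order $n$. In both cases the number of row errors is at most a constant times the number of bad rows. The same holds for columns, so $p\sum e_{ij}^2\gtrsim d\,\mathsf h$. This proves \eqref{eq:margin} for $\mathsf h>\epsilon n$.

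Now suppose that some run ends locked at the truth. By \eqref{eq:lockedF} and $J\ge F$, the selected run $(q,r,\Phi)$ has $J\ge\cL^*-1$, whether runs are compared by $J$ or by $F$. With $c$ as in \eqref{eq:margin}, the Gibbs inequality gives
\[
\Ent(q)+\Ent(r)\le\frac{cd}2\EE_{q,r}\mathsf h+\log\sum_{z,w}e^{-cd\mathsf h(z,w)/2}.
\]
The last sum is at most $K!\,L!\,\{1+(K+L)e^{-cd/2}\}^{m+n}=O(1)$. Together with \eqref{eq:multi} and \eqref{eq:margin}, this yields $\EE_{q,r}\mathsf h=O(1/d)$. A draw from $(q,r)$ therefore gives the true partitions with probability $1-O(1/d)$. For $i\ne i'$, it follows that $\sum_kq_{ik}q_{i'k}$ is $1-O(1/d)$ if $z_i^*=z_{i'}^*$ and $O(1/d)$ otherwise. So each row of $q$ has an entry $1-O(1/d)$, and two rows have it in the same position exactly when they belong to the same community. The columns are treated in the same way.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

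\begin{proof}
\emph{Step 1: some rounding gives the truth.} Let $\mathcal V\subset\RR^m$ be the span of the $KL$ vectors $(1\{z_i^*=k\}\theta^*_{il})_i$. The columns of $P^\circ$ lie in $\mathcal V\cap\one^\perp$, which has dimension at most $KL-1$. By (A4) and interlacing, $P^\circ$ has $KL-1$ singular values of order $d$. Hence the column space of $U$ is $\mathcal V\cap\one^\perp$, and $cI\preceq U^\top U/n\preceq CI$.

Define $Y\in\RR^{m\times K}$ by
\[
Y_{ik}=n\,1\{z_i^*=k\}\,\theta^*_{i1}\Big/\sum_{i'\in\mathcal A_k}\theta^*_{i'1}.
\]
Its columns lie in $\mathcal V$ and have equal sums, so the columns of $Y\Pi$ lie in the column space of $U$. Also $Y_{iz_i^*}\asymp1$. After rescaling a solution of $UG=Y\Pi$, we obtain $G^*=G^*\Pi$ with $\|G^*\|_F\le1/2$ and
\begin{equation}\label{eq:target}
(UG^*)_{iz_i^*}-(UG^*)_{ik}\ge c\qquad\text{for all $i$ and $k\ne z_i^*$}.
\end{equation}

\emph{Step 2: no direction is lost.} For a unit vector $e$, the terms of $\sum_i(e^\top u_i)^2\ge cn$ are bounded. By \eqref{eq:soft}, for every start and a sufficiently large constant $C'$, the rows with $\|\check g_i^t\|>C'$ carry at most half of this sum. All other rows have $1-\|\check q_i^t\|^2\ge c$. Taking $\EE_0$ gives $M_t\succeq cI$. So there is a constant $C_2\ge1$ with $\|\cM_t\|\le C_2^T$ and $\|\cM_t^{-1}\|\le C_2^T$ for all $t\le T+1$.

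\emph{Step 3: a set of successful starts.} Let $C_3\ge C_0$ be a large constant, and define
\[
t=\min\{s:\tau_s\ge\omega^{C_3}\}\le T+1,\qquad\varsigma=\min\{1,\omega^{-C_3}/\tau_{t-1}\}.
\]
Since $\omega=d^{o(1)}$, we have $\varsigma\ge\omega^{-2C_3}\ge d^{-1/4}$, $\tau_{t-1}\varsigma\le\omega^{-C_3}$ and $\tau_t\varsigma\ge\omega^{C_3}$. If $d$ is nonresonant, then $t=T$ and $\varsigma=1$. For a small constant $c_2>0$, consider the event
\begin{equation}\label{eq:ball}
\|Z-\varsigma C_2^{-T}\cM_t^{-1}G^*\|_F\le c_2\varsigma C_2^{-2T},
\end{equation}
together with its mirror image and $\mathcal G$. On it, $\alpha_s\le\tau_s\varsigma$ for all $s$, and
\[
\|G_t-\tau_t\varsigma C_2^{-T}G^*\|_F\le c_2\tau_t\varsigma C_2^{-T}.
\]
By \eqref{eq:target}, the true label wins in every row of $UG_t$ by at least $c\tau_t\varsigma C_2^{-T}$. Lemma~\ref{lem:iterate} gives $g^t\Pi-UG_t\prec\omega^{-C_3}\tau_t\varsigma$, with a hidden exponent that does not depend on $C_3$. For large $C_3$, the true label therefore wins in every row of $g^t$ by at least $\log^2n$. The same holds for $h^t$. The run is locked at the truth at step $t$, and it remains so by Propositions~\ref{prop:trap} and~\ref{prop:select}.

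\emph{Step 4: the probability of this set.} The matrix $Z$ lies in the space $\{G:G\Pi=G\}$, of bounded dimension $R(K-1)$. It is a sum of $m$ independent centered terms of size $O(n^{-1/2})$. Its covariance $(U^\top U/n)\otimes\Pi/K$ has eigenvalues of order one on that space.

We use the theorem of \citet{bentkus2005}. In fixed dimension, for a sum of independent centered vectors, the error of the Gaussian approximation on convex sets is at most a constant times the sum of the third absolute moments of the standardized terms. Here the error is $O(n^{-1/2})$. Given $A$, the set \eqref{eq:ball} is a fixed ball inside the unit ball, on which the Gaussian density is bounded below. Its $\PP_0$-probability is thus at least
\[
c\,(c_2\varsigma C_2^{-2T})^{R(K-1)}-O(n^{-1/2}),
\]
and the first term is $n^{-o(1)}$. Since $Z$ and $Z'$ are independent and $\PP_0(\mathcal G)\ge1-n^{-2}$, the successful starts have probability at least $\varsigma^Ce^{-CT}$. This proves the first assertion. The second follows from the independence of the runs and Proposition~\ref{prop:select}.
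\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
Put $\tilde u_i=\tilde z_iu_i$, so that $\tilde u_i^\top\tilde u_{i'}\asymp1$ for all $i,i'$. The difference of the two columns of $Z$ is $X=n^{-1/2}\sum_iz_i^0u_i$, where the $z_i^0$ are independent signs. Let $f_i^t=\tilde u_i^\top\cM_tX$. Then $f^{t+1}=\mathcal N_tf^t$, where
\[
(\mathcal N_t)_{ii'}=n^{-1}\tilde u_i^\top\tilde u_{i'}\,\chi_{i'}^t\asymp\chi_{i'}^t/n .
\]
Set $e^1=\one$ and $e^{t+1}=\mathcal N_te^t$. By \eqref{eq:soft} we have $\sum_i\chi_i^t\gtrsim n$, so $\min_ie_i^T\ge c^T$.

The vector of ratios $f_i^{t+1}/e_i^{t+1}$ is obtained from the ratios $f_i^t/e_i^t$ by the stochastic matrix with entries $(\mathcal N_t)_{ii'}e^t_{i'}/e_i^{t+1}$. Every row of this matrix dominates a fixed constant times the probability vector proportional to $(\chi_{i'}^te_{i'}^t)_{i'}$. Hence the oscillation of the ratios contracts at each step by a constant factor $\varrho<1$. It follows that
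\[
\max_i|f_i^T/e_i^T-\bar u^\top X|\le C'\varrho^T\|X\|,
\]
where $\bar u^\top X=f_1^T/e_1^T$ and $\bar u$ is a convex combination of the $\tilde u_i$ that does not depend on the start.

Since $|\bar u^\top u_i|\asymp1$, the Berry--Esseen theorem gives
\[
\PP_0\{|\bar u^\top X|\le2C'\varrho^{T/2}\}\lesssim\varrho^{T/2}+n^{-1/2}.
\]
Markov's inequality gives $\PP_0\{\|X\|>\varrho^{-T/2}\}\lesssim\varrho^T$. Outside these two events, all $f_i^T$ have the same sign and absolute value at least $e^{-CT}=d^{-o(1)}$. The columns are treated in the same way. By \eqref{eq:round} and $\tau_T\ge d^c$, the run is then locked at $(\tilde z,\tilde w)$ at step $T$, provided the start lies in $\mathcal G$. As $T=o(\log n)$, the exceptional events have total probability at most $Ce^{-cT}$. Proposition~\ref{prop:trap} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
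Let $m=n$ be a multiple of $8$, and let $z^*=w^*\in\{\pm1\}^n$ be balanced. Fix a small constant $\epsilon>0$. Split each community into four equal groups, on which $\vartheta_i$ takes the values $1-\epsilon$, $1$, $1+\epsilon$ and $-2$. Set
\[
\theta^*_{il}=\lambda^*_{il}=\sqrt p\,(1+\epsilon\vartheta_iz_i^*l),\qquad l\in\{\pm1\}.
\]
Condition (A1) holds. In each community the popularity ratio takes four distinct values on sets of linear size, so (A3) holds. The popularity matrix of each community has both singular values of order $\sqrt d$. Up to permutations, $P$ is the product of the block diagonal matrix with these blocks and its transpose, with a permutation matrix in between. This gives (A4).

Let $\tilde z_i=\tilde w_i=z_i^*\operatorname{sign}(\vartheta_i)$, which misclassifies a quarter of the nodes. Say that $i$ has type $\mathsf t_i=1$ if $\vartheta_i>0$, and type $\mathsf t_i=2$ otherwise. In each class of $\tilde z$ the two types have proportions $3/4$ and $1/4$. Expanding the product gives
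\[
\frac{P_{ij}}p=1+\epsilon\,\tilde z_i\tilde z_j\,\Xi_{\mathsf t_i\mathsf t_j}+O(\epsilon^2),\qquad\Xi=\begin{pmatrix}2&1\\1&-4\end{pmatrix}.
\]
The first-order term has zero row and column sums, so it is also the leading term of $P^\circ/p$. Therefore
\[
\frac{\tilde z_i\tilde z_{i'}\Gamma_{ii'}}p=\epsilon^2\begin{pmatrix}13/4&1/2\\1/2&19/4\end{pmatrix}_{\mathsf t_i\mathsf t_{i'}}+O(\epsilon^3),
\]
where the displayed matrix is $\Xi\diag(3/4,1/4)\,\Xi$. The sign condition of Theorem~\ref{thm:two} holds for small $\epsilon$.

It remains to check stability. On column class $l$ of $\tilde w$, let $\zeta^{il}$ be row $i$ of $P$ normalized to a probability vector. Let $\psi^{kl}$ be the sum of the rows in class $k$ of $\tilde z$, normalized in the same way. Up to a term free of $k$,
\[
\ell_i(k)=-\sum_l\bar a_{il}\KL(\zeta^{il}\,\|\,\psi^{kl}).
\]
Put $s_i=\Xi_{\mathsf t_i1}-\Xi_{\mathsf t_i2}\in\{1,5\}$, whose average over each class is $2$. Both vectors are $O(\epsilon)$ relative perturbations of the uniform distribution. To first order, the contrast between the two column types is $\epsilon l\tilde z_is_i$ for $\zeta^{il}$ and $2\epsilon lk$ for $\psi^{kl}$. The type indicator has variance $3/16$, so
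\[
\KL(\zeta^{il}\,\|\,\psi^{kl})=\tfrac3{32}\epsilon^2(\tilde z_is_i-2k)^2+O(\epsilon^3).
\]
It follows that
\[
\ell_i(\tilde z_i)-\ell_i(-\tilde z_i)=d\{\tfrac34s_i\epsilon^2+O(\epsilon^3)\}\gtrsim d
\]
for a small fixed $\epsilon$. Since $P$ is symmetric, the column conditions hold as well. Theorem~\ref{thm:two} applies to $(\tilde z,\tilde w)$, and a union bound over the $N$ runs finishes the proof.
\end{proof}

\end{document}
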